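# Karmarkar's Algorithm for Stochastic Linear Programs via Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the bound of Birge and Qi on the cost of Karmarkar's algorithm for two-stage stochastic linear programs whose first-stage and recourse matrices have full row rank. The iterates are unchanged, but one identity between sums of two squares replaces the block inversion formula and its updating rules. As in the original proof, Karmarkar's general estimates for the number of steps, the number of updates and the working precision are taken as given. The argument needs no invertibility hypothesis, gives a slightly sharper bound, and also covers the dual program.

## 1. Introduction

A two-stage stochastic linear program with fixed recourse and $N$ scenarios has the deterministic form

$$
\begin{aligned}
\min\quad & \sum_{k=0}^N (c^k)^T x^k\\
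\text{s.t.}\quad & A_0x^0=b^0,\\
& A_kx^0+Wx^k=b^k,\quad k=1,\dots,N,\\
& x^k\ge 0,\quad k=0,\dots,N,
\end{aligned}
\tag{1.1}
$$

with the probabilities absorbed into the costs. Throughout, $A_0\in R^{m_0\times n_0}$ and $W\in R^{m_1\times n_1}$ have full row rank. Put $n=n_0+Nn_1$, $m=m_0+Nm_1$ and $\bar n=\max(n_0,n_1)$, and let $L$ be the input length.

Birge and Qi [3, Theorem 3.2] showed that Karmarkar's algorithm [11] can be carried out on (1.1) in time

$$
O\big((n^{0.5}n_1^2+n\bar n+n_0^3)\,nL^2\ln L\ln\ln L\big), \tag{1.2}
$$

provided that an auxiliary matrix is invertible at every step. The obstacle is that the first-stage columns make the normal matrix dense. They overcome it with a Sherman–Morrison–Woodbury factorization, of which Censor and Zenios [4, Section 8.3] give a later account.

The simplest earlier route that we know is block elimination of the projection equations; see Choi and Goldfarb [5] and Czyzyk, Fourer and Mehrotra [6]. Both routes pass through three nested levels of matrices, essentially

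$$
S_k=WD_k^2W^T,\qquad G=D_0^{-2}+\sum_{k\ge1}A_k^TS_k^{-1}A_k,\qquad A_0G^{-1}A_0^T,
$$

where the $D_k$ are diagonal scalings. To obtain (1.2), one must check that each level is nonsingular, assemble the projection from the three levels, update $S_k^{-1}$, and carry that update into $G$.

Our proof uses none of these matrices. We solve the constraints for a set of basic variables, once, before the first step. What remains is a single sum of squares in which no square involves two scenarios. The identity

$$
d\,u^2+t\,v^2=(d+t)\left(\frac{du+tv}{d+t}\right)^2+\frac{dt}{d+t}\,(u-v)^2 \tag{1.3}
$$

puts this sum in triangular form and keeps it so when the scaling changes.

The ingredients are classical, and our contribution is only to combine them into a proof of (1.2). Null-space coordinates were used in Karmarkar's method by Shanno and Marsten [13], and Cholesky updating by Shanno [12]. Closest in spirit is the observation of Birge, Freund and Vanderbei [2] that, for inequality constraints, one may factor a matrix with the pattern of $A^TA$ instead of $AA^T$. Repeated use of (1.3) is the square-root-free update of Gentleman [9] and of Gill, Golub, Murray and Saunders [10]. Theorem 3.1 below, which we prove in full, is a special case of its sparse form; see Davis and Hager [7]. Dong, Lee and Ye [8] use such sparse updates in a much faster interior point method for programs of small treewidth. We claim no record for solving (1.1).

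Section 2 recalls Karmarkar's algorithm, and Section 3 contains the proof. Section 4 treats the dual, and Section 5 notes two further cases.

## 2. Karmarkar's algorithm

Consider $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in R^{m\times n}$ has full row rank. A strictly positive feasible point and a lower bound on the optimal value are given. Put $\hat A=(A,\,-b)$. For a positive diagonal matrix $D$ of order $n+1$ and for $g\in R^{n+1}$, define

$$
Pg=\operatorname{argmin}\Big\{\tfrac12\sum_{i=1}^{n+1}w_ix_i^2-g^Tx:\ \hat Ax=0\Big\},\qquad w_i=D_{ii}^{-2}. \tag{2.1}
$$

The Lagrange conditions give

$$
P=D^2-D^2\hat A^TM^{-1}\hat AD^2,\qquad M=\hat AD^2\hat A^T. \tag{2.2}
$$

At a feasible point $a>0$, the algorithm takes $D=\operatorname{diag}(a_1,\dots,a_n,1)$ and computes

$$
c_p=D^{-1}P\hat c-\frac{e^TD\hat c}{n+1}\,e .
$$

Here $e$ is the vector of ones, and $\hat c=(c,-\ell)$ for a trial optimal value $\ell$. For $\ell=0$ this is the direction printed in [3, (2.2)]. The next point is

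$$
D\left(\frac{e}{n+1}-\frac{\alpha}{\sqrt{n(n+1)}}\,\frac{c_p}{\|c_p\|_2}\right),
$$

scaled to have last coordinate 1, where $\alpha$ is a small constant.

We use the partially updated version, as does [3]. In it the previous $D$ is multiplied by a common positive factor. An entry is then reset to its true value only when its square is wrong by more than a factor of 2, except that the last entry may be reset at every step.

We need only the following properties, due to Karmarkar [11]. None of them concerns the structure of $A$.

**(K1)** A step consists of $O(1)$ products $Pg$, one common rescaling of $D$, the resets of single entries of $D$, and $O(n)$ other arithmetic operations.

**(K2)** The first $T$ steps contain $O(Tn^{0.5})$ resets in all.

**(K3)** The algorithm stops after $O(nL)$ steps. Arithmetic is done to $O(L)$ bits, so an operation is charged time $O(L\ln L\ln\ln L)$.

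These are the same inputs that the proof in [3] uses. The step bound in (K3) carries the usual conditions for projective methods, such as a bounded feasible set and starting data of size $O(L)$; see Anstreicher [1] for standard-form problems with unknown optimal value. Like [3], we adopt the precision in (K3) as the cost model and make no separate rounding analysis. Our operation counts for $T$ steps do not depend on (K3).

## 3. Computation by Sums of Squares

For (1.1), the system $\hat Ax=0$ reads

$$
A_0x^0=b^0x_{n+1},\qquad Wx^k=b^kx_{n+1}-A_kx^0,\quad k=1,\dots,N. \tag{3.1}
$$

Choose $m_0$ independent columns of $A_0$ and $m_1$ independent columns of $W$, and call the corresponding variables *basic*. Solve the first equation for the basic part of $x^0$, and then each of the others for the basic part of $x^k$. This writes the general solution as $x=Zy$, where $y=(y_1,\dots,y_r)$ lists the nonbasic variables.

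Call $x_{n+1}$ and the nonbasic variables of $x^0$ *shared*, and **number them last**. For $k\ge1$, let $V_k$ be the space of linear forms in the shared variables and the nonbasic variables of $x^k$. It involves at most $2\bar n+1$ variables. A form is *local* if it lies in some $V_k$. By (3.1), every coordinate $x_i$ is a local form in $y$.

The *leading variable* of a nonzero form is the variable of lowest index that occurs in it. The form is *monic* if that variable has coefficient 1. Our numbering has the following consequence:

$$
\text{if } y_j\in V_k,\text{ then every local form with leading variable } y_j \text{ lies in } V_k. \tag{3.2}
$$

Indeed, if $y_j$ belongs to scenario $k$, such a form can involve no other scenario. If $y_j$ is shared, so are all later variables.

A *local decomposition* of a quadratic form $q(y)$ is an expression

$$
q=\sum_{j=1}^r d_ju_j^2, \tag{3.3}
$$

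where $d_j>0$ and $u_j$ is a monic local form with leading variable $y_j$.

**Theorem 3.1.** *Suppose we are given a local decomposition of $q$, a local form $v$, and a real number $t$ such that $q'=q+tv^2$ is positive definite. Then the decomposition can be changed into one of $q'$ in $O(\bar n^2)$ arithmetic operations.*

**Proof.** Let $v\in V_k$. If $v=0$, we are done. Otherwise rescale $v$ and $t$ so that $v$ is monic, with leading variable $y_j$, say. By (3.2), $u_j\in V_k$.

Set $y_j=1$ and $y_i=0$ for $i>j$, and choose $y_{j-1},\dots,y_1$ in turn to make $u_{j-1},\dots,u_1$ vanish. At this point $u_j=v=1$ and all other $u_i$ are zero. Hence $d_j+t=q'(y)>0$.

We may therefore apply (1.3) to $d_ju_j^2+tv^2$. It shows that the simultaneous replacement

$$
(d_j,\ u_j,\ t,\ v)\ \longleftarrow\ \Big(d_j+t,\ \ \frac{d_ju_j+tv}{d_j+t},\ \ \frac{d_jt}{d_j+t},\ \ u_j-v\Big)
$$

preserves the equation $q'=\sum_i d_iu_i^2+tv^2$. The replacement costs $O(\bar n)$ operations, and both new forms lie in $V_k$. The new $u_j$ is monic with leading variable $y_j$, while the new $v$ involves only later variables. After at most $2\bar n+1$ such rounds, $v=0$. ■

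We apply this to the quadratic form in (2.1), namely $q(y)=\sum_iw_ix_i^2$ with $x=Zy$. It is positive definite for all positive weights, because the $y_j$ are among the $x_i$.

Given (3.3), let $U$ be the unit upper triangular matrix whose rows are the coefficients of the $u_j$, and let $\Lambda=\operatorname{diag}(d_j)$. Then $q=y^TU^T\Lambda Uy$, so minimizing over $y$ in (2.1) gives

$$
Pg=Zy,\qquad\text{where}\quad U^T\Lambda Uy=Z^Tg. \tag{3.4}
$$

**Algorithm 3.1**

1. Compute $Z$ from (3.1) by Gaussian elimination, one block at a time.
2. Start with the terms $w_ix_i^2$ of the nonbasic variables. Their sum is already a local decomposition, with $u_j=y_j$. Add the $m$ basic terms one at a time by Theorem 3.1.
3. Run Karmarkar's algorithm, computing each $Pg$ from (3.4) by two triangular solves.
4. When $D$ is multiplied by $\sigma$, divide every $d_j$ by $\sigma^2$. When one weight $w_i$ is reset to $w_i'$, apply Theorem 3.1 with $v=x_i$ and $t=w_i'-w_i$.

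Only the evaluation of $P$ has changed. In exact arithmetic the iterates are therefore those of Birge and Qi's algorithm, whenever the latter is defined.

**Theorem 3.2 (Complexity).** *Let $A_0$ and $W$ have full row rank. Algorithm 3.1 performs the first $T$ steps of Karmarkar's partially updated algorithm on (1.1) in*

$$
O\big(n\bar n^2+T(n^{0.5}\bar n^2+n\bar n)\big) \tag{3.5}
$$

*arithmetic operations. With the step bound and precision of (K3), its running time is*

$$
O\big((n^{0.5}\bar n^2+n\bar n)\,nL^2\ln L\ln\ln L\big), \tag{3.6}
$$

*and in particular it satisfies (1.2).*

**Proof.** The rows of $Z$ and $U$ are local, so each matrix has $O(n\bar n)$ entries to store. By Theorem 3.1, (K1) and (K2), the work is as follows.

| work | number of times | operations each time |
|---|---|---|
| solve the first block of (3.1) | $1$ | $O(n_0\bar n^2)$ |
| solve a scenario block of (3.1) | $N$ | $O(n_1\bar n^2)$ |
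| apply Theorem 3.1 | $m+O(Tn^{0.5})$ | $O(\bar n^2)$ |
| evaluate (3.4) | $O(T)$ | $O(n\bar n)$ |
| rescale and finish a step | $T$ | $O(n)$ |

The total is (3.5), and (K3) turns it into (3.6). Finally, $\bar n^2\le n_1^2+n_0^2$ and $2n^{0.5}n_0^2\le nn_0+n_0^3$, so (3.6) implies (1.2). ■

For $N\sim n_0\sim n_1$, both bounds are $O(n^{2.5}L^2\ln L\ln\ln L)$, a factor $n$ below Karmarkar's general bound. For a large first stage, (3.6) is sharper. When $n_0\sim n$, it charges $O(n^{2.5})$ operations per step where (1.2) charges $O(n^3)$.

The formula for $M^{-1}$ in [3, Theorem 3.1] has been bypassed, but products with $M^{-1}$ are still available. Let $Eh$ be the solution of $\hat Ax=h$ whose nonbasic variables are zero. Then $\hat AE=I$, so (2.2) gives

$$
M^{-1}=E^T(D^{-2}-D^{-2}PD^{-2})E .
$$

Once the two basis matrices are inverted, block substitution applies $E$ or $E^T$ in $O(n\bar n)$ operations. The same bound therefore holds for $M^{-1}$.

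## 4. The Dual Program

Birge and Qi treat the dual by a second block factorization [3, Theorem 4.2]. Here Theorem 3.1 serves again. With $A,b,c$ the data of (1.1), their dual program is

$$
\max\{b^T(\pi^+-\pi^-):\ A^T\pi^+-A^T\pi^-+s=c,\quad \pi^+,\pi^-,s\ge0\}. \tag{4.1}
$$

Its constraint matrix $C=(A^T,-A^T,I)$ has $n$ rows and at most $3n$ columns $C_i$.

**Theorem 4.1.** *The first $T$ steps of Karmarkar's partially updated algorithm on (4.1) can be performed within the operation count (3.5). In particular, a run with the step bound and precision of (K3) takes time (3.6).*

**Proof.** For this program the matrix in (2.2) is $M=H+\theta cc^T$, where $\theta$ is the square of the last entry of $D$ and

$$
y^THy=\sum_i D_{ii}^2\,(C_i^Ty)^2,\qquad y\in R^n .
$$

Partition $y$ like the primal variables, with the first-stage block shared and numbered last. Then (3.2) holds, and with it Theorem 3.1.

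Each form $C_i^Ty$ is, up to sign, a coordinate of $Ay$ or of $y$, and so is local. The slack columns make $H$ positive definite and supply a starting decomposition. We can thus build and maintain a local decomposition of $y^THy$ as in Algorithm 3.1, now with weights $D_{ii}^2$.

A product with $H^{-1}$ then costs $O(n\bar n)$. So does a product with $M^{-1}$, by the Sherman–Morrison identity

$$
M^{-1}h=H^{-1}h-\frac{\theta\,c^TH^{-1}h}{1+\theta\,c^TH^{-1}c}\,H^{-1}c .
$$

Since $(C,-c)$ has $O(n\bar n)$ nonzero entries, (2.2) yields $Pg$ in $O(n\bar n)$ operations. The count in Theorem 3.2 now applies. ■

## 5. Other Cases

**(1) Random recourse.** The proof never uses the fact that the scenarios have the same $W$. Theorem 3.2 holds for any matrices $W_k\in R^{m_1\times n_1}$ of full row rank.

**(2) Several stages.** Let the variables and constraints be attached to the nodes of a scenario tree. Suppose that the constraints of a node involve only that node and its ancestors, and have full row rank in the node's own variables. Attach $x_{n+1}$ to the root and number descendants before ancestors. Let $V_k$ be the space of forms in the nonbasic variables on the path to leaf $k$.

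Solving from the root downward makes every $x_i$ local. A local form involves only the node of its leading variable and that node's ancestors, so (3.2) holds. The count (3.5) follows, with $\bar n$ now the largest number of variables on a path from the root to a leaf.
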